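# What the Ensemble Selects: Vote Shares and Zero-Gradient Variables in Neural Network Selection for High-Dimensional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Stage-wise selection with a neural network adds the input whose first-layer gradient is largest. The ENNS algorithm of Yang and Maiti repeats this on resampled data and takes a vote, in order to remove false positives. We ask whether the vote can also find a variable whose population gradient is zero. We show that it can, provided that variables are ranked by their votes. For independent covariates and one pick per bag, we find the exact selection boundary. It involves the variance of the gradient as well as its mean. We also find the sharp polynomial rate at which the largest null vote share vanishes, for any training method in which no observation dominates the gradient. Finally, with bags of logarithmic size and a noisy intercept, the vote recovers every bounded sparse additive model from $O(\log p)$ observations.

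## 1 Introduction

Many regression and classification problems have far more variables than observations. Let $(\mathbf x_i,y_i)$, $i=1,\dots,n$, be a sample with $p$ covariates, of which only a few matter. Neural networks are attractive for finding these few, because the form of the relationship need not be specified. Deep neural pursuit (DNP) [1] starts from the null model and repeatedly adds the variable with the largest first-layer gradient. The ensemble neural network selection (ENNS) algorithm of Yang and Maiti [2] runs DNP on many resampled data sets, called bags, and keeps the variables picked most often.

The gradient with respect to the weights of an unused input is linear in that input. Suppose that a symmetric covariate acts through an even function, as in the term $x_4^2$ of the additive example in [2]. Its population gradient is then zero at every step, for every network. The signal assumption of [2] is formulated for linear effects and does not cover this case. We therefore ask: *can the ensemble select a variable that its members miss?*

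The answer is yes. The gradient of a relevant variable can have mean zero and still fluctuate more than that of a null variable. Such a variable wins a vanishing fraction of the bags, but this fraction can exceed the fraction won by every null variable by a power of $p$. In this paper we compute these powers. With one pick per bag, the boundary between selected and missed variables is

$$\sqrt{\gamma\, r_j}+(1-\sqrt\gamma)\sqrt{\kappa_j}=1. \tag{1}$$

Here $\gamma$ measures the bag size, $r_j$ is the linear signal strength, and $\kappa_j$ is the second moment of the gradient relative to a null variable. We then show that very small bags and a noisy intercept reveal every nonconstant main effect, whatever the value of $\kappa_j$.

Section 2 reviews related works. Section 3 describes the procedure, and Section 4 states the results. Section 5 works out examples, and Section 6 concludes. Assumptions and proofs are in the supplementary material.

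## 2 Related works

### 2.1 Selection frequencies

Meinshausen and Bühlmann [3] bound the false positives of a vote over half-samples at thresholds above $1/2$. Beinrucker, Dogan and Blanchard [4] extend this to smaller bags, and Sun and Melikechi [5] give additive concentration bounds for the frequencies. These results allow dependent covariates and arbitrary selectors. At a fixed sampling fraction, however, they do not show that the largest null frequency tends to zero. Sharper bounds [6, 7] assume conditions on the distribution of the frequencies or on joint selection probabilities. For independent covariates we obtain the exact exponent of decay.

The closest works on ranking are Hall and Miller [8] and Baranowski, Chen and Fryzlewicz [9]. They resample in order to assess or recover the ranking defined by the base statistic. Our variables have the same population statistic as noise. Resampling is known to favour some covariates for reasons unrelated to their effect, which is usually treated as a bias [10]. We know of no earlier result in which the vote recovers variables that the base statistic cannot distinguish from noise.

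### 2.2 Variables with zero gradient

Such variables can be found with statistics designed for them, including conditional variances [11], decision stumps [12] and second-order Stein scores [13]. Gradient methods can also go beyond correlations through small, precise minibatches [14], reuse of data [15, 16], or other losses [17]. We show that a vote on ordinary gradients is enough.

Shifting the covariate distribution to create a correlation is the idea of skewing [18, 19]. In our third theorem, rare bags supply this shift without being designed to do so.

### 2.3 Proof techniques

The exponent $a(\rho)$ below also governs agreement on random bits across an erasure channel [20]. Our proof uses interpolation in the style of Kahane [21], with approximate integration by parts as in [22]. We also use a sample compression argument [23] and a change of measure familiar from coding above capacity [24].

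## 3 Methodology: ranking variables by their votes

Write $L=\log p$, and let $x_{(j)}\in\mathbb R^n$ be the $j$th column of the design. The relevant variables are $\mathcal S=\{1,\dots,s\}$. The remaining variables form the null set $\mathcal N$.

### 3.1 Bags

A bag gives observation $i$ a multiplicity $w_i$. Put $I=\{i:w_i>0\}$ and

$$\rho=\lim \mathbb P(w_i>0),\qquad \gamma=\lim (\mathbb E w_i)^2/\mathbb E w_i^2 .$$

In *subsampling*, the $w_i$ are independent Bernoulli$(\rho)$ variables, and $\gamma=\rho$. In the *bootstrap* with $\lfloor\alpha n\rfloor$ draws, $\rho=1-e^{-\alpha}$ and $\gamma=\alpha/(1+\alpha)$. The ordinary bootstrap has $\gamma=1/2$.

### 3.2 The stage-wise algorithm

DNP makes $q$ picks in each bag. At step $t$ the network is trained on the $t-1$ variables already picked. Let $K$ be the width of the first hidden layer. For each of $B_1$ dropout masks $d$, let $g_{id}\in\mathbb R^K$ be the gradient of the $i$th weighted loss term with respect to the first-layer pre-activations. By the chain rule, a candidate with column $x$ has score

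$$M_t(x)=\frac1{B_1}\sum_{d=1}^{B_1}\Big\|\sum_{i=1}^n g_{id}\,x_i\Big\|_2. \tag{2}$$

The largest score wins. Ties are broken by independent uniform labels, one for each variable and step.

The vectors $g_{id}$ vanish for $i\notin I$. They depend only on $w$, $y$, a random seed, and the variables already picked. Subject to this, the depth, activations and optimizer are arbitrary.

At the first step the network is constant. For squared error and for cross-entropy we then have

$$g_{id}=w_i(\eta_d-y_i)h_d, \tag{3}$$

where $\eta_d$ is the output and $h_d\in\mathbb R^K$. The output ranges over $\mathbb R$ in regression and over $(0,1)$ in classification.

### 3.3 The ensemble

When too many variables pass its voting threshold, ENNS orders them by their votes. We study the version that admits one variable per round by this ordering.

> **Algorithm 1.** Start with all variables as candidates, and repeat:
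> 1. Draw $B$ independent bags and run $q$ steps of DNP in each, starting from the null model.
> 2. Admit the variable picked most often, and delete its column from the data.

Let $\hat{\mathcal S}$ be the set admitted before the first null variable. If $\hat{\mathcal S}=\mathcal S$, then the first $s$ rounds recover the support exactly.

We write $b$ for a bag together with its seed and labels, and $\mathbb P^*$, $\mathbb E^*$ for averages over $b$ given the data. The *vote share* of $j$ is $\pi_j=\mathbb P^*(j\text{ is picked})$. "With high probability" means with probability tending to one as $p\to\infty$.

## 4 Theoretical Guarantee

The assumptions and two propositions are stated in Appendix A. Proposition A.1 computes the shares at the first step. Proposition A.2 shows that a single run of DNP misses a variable with an even effect, and that a vote with a fixed threshold misses it too.

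We first bound the shares of the null variables. Define

$$a(\rho)=\frac{1-\sqrt\rho}{1+\sqrt\rho}.$$

**Theorem 4.1.** *Under Assumptions 1, 2 and 4, for every candidate set containing $\mathcal N$,*

$$\max_{j\in\mathcal N}\pi_j\le p^{-a(\rho)+o_P(1)}.$$

*Equality holds if, in addition, Assumption 3 holds, the bags are subsamples, and the candidate set is $\mathcal N$.*

For half-samples the exponent is $3-2\sqrt2$, whatever the depth, the training method and the fixed number of steps. Thus even a polynomially small voting threshold excludes all null variables.

Next let $\tilde Y$ be the standardized response. For $j\in\mathcal S$, put

$$r_j=\lim\frac{n(\mathbb E\tilde YX_j)^2}{2\log p},\qquad \kappa_j=\lim\mathbb E\tilde Y^2X_j^2,\qquad e_j=\frac{(1-\sqrt{\gamma r_j})_+^2}{(1-\gamma)\kappa_j}.$$

**Theorem 4.2.** *Let Assumptions 1–3 hold, and let $B=\lceil p^\beta\rceil$ with $\beta>0$. The following hold with high probability for every $j\in\mathcal S$.*

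*(a) Let $q=1$. If $e_j<\min\{a(\gamma),\beta\}$, then $j\in\hat{\mathcal S}$. If $e_j>\min\{a(\gamma),\beta\}$, then $j\notin\hat{\mathcal S}$.*

*(b) Let $q$ be any fixed number, and let Assumption 4 hold. If $e_j<\min\{a(\rho),\beta\}$, then $j\in\hat{\mathcal S}$.*

The inequality $e_j<a(\gamma)$ says exactly that the left side of (1) exceeds one. For comparison, the first score on the full sample separates $j$ from the null variables at the boundary $r_j=1$. Smaller bags move weight from the mean of the gradient to its variance. A variable with zero correlation is found when $\sqrt\gamma+\kappa_j^{-1/2}<1$, and for $q=1$ the number of bags needed is $p^{e_j+o(1)}$. When $\kappa_j<1$, the vote can instead lose a variable with $r_j>1$.

Theorem 4.2 assumes that the null model is fitted exactly. Random initialization and dropout perturb its output, and this perturbation helps.

**Theorem 4.3.** *Let Assumptions 1 and 5 hold. Let $(X_{\mathcal S},Y)$ be bounded with a fixed law, and let $Y$ be nonconstant. Suppose that $q=1$, or that the covariates take finitely many values. Call $j\in\mathcal S$ visible if $\mathbb E[Y\mid X_j]$ is nonconstant or $\kappa_j>1$.*

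*For every sufficiently large $c$ there are $C_0,\delta>0$ with the following property. If $n\ge C_0\log p$, the bags are subsamples with $\rho=c\log p/n$, and $B\ge p^{1-\delta}$, then with high probability $\hat{\mathcal S}$ contains every visible variable.*

The theorem gives exact recovery in every bounded additive regression model and every additive logistic model with nonconstant components. No smoothness or correlation condition is needed. For finitely valued covariates, such as genotypes, nothing is assumed about training after the first step. The order $\log p$ is optimal by Fano's inequality, since $n$ binary responses carry at most $n$ bits about the support.

Proofs of the three theorems are given in Appendix B.

## 5 Examples

The examples below are exact calculations. The noise $\varepsilon$ is independent and centred, with a finite eighth moment. Unless stated otherwise, $q=1$ and $B=p$.

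### 5.1 The additive model of Yang and Maiti

Let the covariates be uniform on $(-1,1)$, and let

$$Y=\sin X_1+X_2+e^{X_3}+X_4^2+\log(X_5+2)-2+\varepsilon.$$

The four monotone components have $r_j=\infty$. For the even component, after scaling the covariates to unit variance,

$$r_4=0,\qquad \kappa_4=1+\frac{3\,\mathbb E(X_4^2-1/3)^3}{\operatorname{Var}Y}=1+\frac{16}{315\operatorname{Var}Y}.$$

The ordinary bootstrap misses $X_4$. All five variables are recovered if $\sqrt\gamma<1-\kappa_4^{-1/2}$. Since $\operatorname{Var}Y>1$, this requires $\gamma<10^{-3}$.

### 5.2 Hermite polynomials and pure interactions

Let the design be Gaussian and $Y=f(X_{\mathcal S})+\varepsilon$. Let $f$ be a linear combination of multivariate Hermite polynomials of one total degree $d\ge2$, so that every $r_j=0$. Integration by parts and orthogonality give

$$\mathbb E f^2(X_j^2-1)=2\mathbb E(\partial_jf)^2+2\mathbb E f\,\partial_j^2f=2\mathbb E(\partial_jf)^2.$$

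Hence $\kappa_j=1+2\mathbb E(\partial_jf)^2/\operatorname{Var}Y$. Small bags therefore recover every variable on which $f$ depends.

For $Y=X_1\cdots X_s$ we have $\kappa_j=3$. Subsampling with $\rho=0.1$ and $p^{0.38}$ bags succeeds for every fixed $s$.

For $Y=\mathrm{He}_d(X_1)$ we have $\kappa_1=2d+1$. The ordinary bootstrap has the boundary $\kappa_1=6+4\sqrt2\approx11.66$. It fails for $2\le d\le5$ and succeeds for every $d\ge6$.

### 5.3 ReLU networks

Keep the Gaussian design, and let $f$ be any nonzero ReLU network without biases. If $g$ is positively homogeneous of degree $k$, then $\mathbb E g\,(\|X_{\mathcal S}\|^2-s)=k\,\mathbb Eg$. Applying this to $f$ and $f^2$ gives

$$\sum_{j\in\mathcal S}(\kappa_j-1)=2R^2,\qquad R^2=\operatorname{Var}f/\operatorname{Var}Y.$$

So the first admitted variable is relevant whenever $\sqrt\gamma<1-(1+2R^2/s)^{-1/2}$, for any depth and any weights.

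## 6 Conclusion

Ranking by votes does more than stabilize the stage-wise algorithm. The vote responds to the tail of the gradient, so it can recover nonlinear effects that a single run misses. The bag size determines which effects are found.

Our results are asymptotic. They require independent covariates with a common law, and fixed $s$, $q$ and $K$. They also use polynomially many bags, so they describe what the ensemble does and offer no computational advantage over dedicated screening. The exact boundary for $q>1$ and the case of correlated designs remain open.

# Supplementary material

## A Assumptions and propositions

### A.1 Assumptions

**Assumption 1 (Design and sparsity).** The observations are i.i.d. The covariates are independent with a fixed law $\nu$ of mean $0$ and variance $1$, and $\Lambda(t)=\log\mathbb Ee^{tX_1}$ is finite near $0$. The vector $X_{\mathcal N}$ is independent of $(X_{\mathcal S},Y)$. The numbers $s,q,K,B_1$ are fixed.

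**Assumption 2 (Proportional bags).** We have $L^6\le n\le p$, and the parameter $\rho\in(0,1)$ or $\alpha>0$ is fixed. The law of $(X_{\mathcal S},Y)$ may depend on $p$. The moment $\mathbb E\tilde Y^8$ is bounded, and the limits $r_j\in[0,\infty]$ and $\kappa_j\in(0,\infty)$ exist.

**Assumption 3 (Fitted null model).** The first score is a positive multiple of $|\sum_iw_i(y_i-\bar y_w)x_i|$, where $\bar y_w$ is the mean response in the bag.

This is the first step analysed in [2]. It is (3) with an optimal intercept and no dropout.

**Assumption 4 (No dominant observation).** For a deterministic sequence $\epsilon_p\to0$, call a score *spread* if

$$\max_{i,d}\|g_{id}\|^2\le\frac{\epsilon_p}{L}\sum_{i,d}\|g_{id}\|^2.$$

For each candidate set containing $\mathcal N$, with high probability $\mathbb P^*(\text{all }q\text{ scores are spread})\ge1-1/p$.

Some such condition is needed. A score that uses one observation alone can pick the same variable in every bag containing that observation. For $q=1$, Assumption 4 follows from Assumptions 1–3, as the proof of Proposition A.1 shows.

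**Assumption 5 (Noisy null model).** For each nonempty open interval $J$ in the output range there is $c_J>0$ such that the following holds for all data and every nonempty bag. With probability at least $c_J$ over the seed, the first score is a positive multiple of $|\sum_{i\in I}(y_i-\eta)x_i|$ for some $\eta\in J$.

This holds for a sigmoid network with Gaussian initial weights and biases whose null model is left untrained. For bounded regression with one hidden layer and $K\ge2$, it also holds if only the output bias is fitted. In that case all masks drop the same single unit with positive probability, which shifts $\bar y_w$ by a variable of full support.

### A.2 Propositions

Let $\pi_j^\circ$ be the $\mathbb P^*$-probability that the first score of $j$ strictly exceeds that of every variable in $\mathcal N\setminus\{j\}$.

**Proposition A.1.** *Under Assumptions 1–3,*

$$\pi_j^\circ=p^{-e_j+o_P(1)}\quad(j\in\mathcal S),\qquad \max_{j\in\mathcal N}\pi^\circ_j=p^{-a(\gamma)+o_P(1)}.$$

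*The same holds if ties are counted as wins.*

**Proposition A.2.** *Let Assumptions 1 and 4 hold. Suppose that the law of $(X_{\mathcal S},Y)$ is invariant under $X_j\mapsto-X_j$, and that $\max_ix_{ij}^2=o_P(L)$, as happens for bounded $\nu$. Then $\pi_j\to0$ in probability for every candidate set containing $\mathcal N$. This includes DNP on the full sample, where $w\equiv1$.*

## B Proof

A sequence is *negligible* if it is $O(p^{-A})$ for every $A$. If an event has negligible probability over the data and the bag jointly, then by Markov's inequality its $\mathbb P^*$-probability is negligible with high probability. Until a null variable is admitted, the candidate set is one of $2^s$ sets. It therefore suffices to estimate the shares for one fixed candidate set containing $\mathcal N$.

We use two standard facts.

**(F1)** Let $\sigma>0$. If $\log\mathbb Ee^{\lambda\sqrt{2L}\,T}=\sigma^2\lambda^2L+o(L)$ for every real $\lambda$, then

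$$\mathbb P(T\ge t\sqrt{2L})=p^{-t_+^2/\sigma^2+o(1)}.$$

This follows from the Gärtner–Ellis theorem [25, Theorem 2.3.6]. By Taylor expansion, it applies uniformly to $T=\langle u,x\rangle$ when $x\sim\nu^n$, $\|u\|_2=1$ and $\|u\|_\infty=o(L^{-1/2})$. It also applies to sums of independent centred terms that are uniformly $o(L^{-1/2})$ and have total variance tending to $\sigma^2$.

**(F2)** Under both sampling schemes the weights are negatively associated. Hence Hoeffding's inequality holds for $\sum_if_i(w_i)$ when the $f_i$ are bounded and nondecreasing [26].

The score (2) can be written as $M(x)=\max_{v\in V}\langle v,x\rangle$, where

$$V=\Big\{\Big(B_1^{-1}\sum_d\langle z_d,g_{id}\rangle\Big)_{i\le n}:\ \|z_d\|_2\le1\Big\}.$$

This set is compact, convex and symmetric. It has dimension at most $D=KB_1$, and its elements are supported on $I$. For a spread score, $\max_V\|v\|_\infty=o(L^{-1/2})\max_V\|v\|_2$.

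### Proof of Proposition A.1

We may take $Y=\tilde Y$. Put $z_j=\sum_iy_ix_{ij}/\sqrt{2nL}$, and set $\kappa_j=1$ for null $j$.

*The data.* With high probability,

$$\max_i|y_i|\le n^{1/7},\quad \max_{i,j}|x_{ij}|\le CL,\quad \sum_iy_i^4\le Cn,\quad \Big|\sum_iy_i\Big|\vee\max_j\Big|\sum_ix_{ij}\Big|\le L\sqrt n.$$

These bounds follow from the Markov, Chebyshev and Bernstein inequalities. Also, in probability,

$$\frac1n\sum_iy_i^2\to1,\qquad \max_j\Big|\frac1n\sum_iy_i^2x_{ij}^2-\kappa_j\Big|\to0,$$

$$|z_j|\to\sqrt{r_j}\quad(j\in\mathcal S),\qquad\max_{j\in\mathcal N}|z_j|\to1.$$

The statements about $y$ and the relevant variables follow from Chebyshev's inequality. For the null variables, condition on $y$. Hoeffding's inequality for $\sum_i y_i^2\min(x_{ij}^2,C^2L^2)$ bounds the probability of a deviation $\epsilon n$ by $2\exp(-\epsilon^2n/(C'L^4))$, which is negligible. The last limit follows from (F1) and independence.

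*The bag.* Fix such data, and let $\mu_k=\lim\mathbb Ew_i^k$. Call a bag *regular* if

$$\max_iw_i\le L,\quad \sum_iw_i\ge\frac{\mu_1n}2,\quad\Big|\sum_iw_iy_i\Big|\le CL\sqrt n,\quad\sum_iw_i^2y_i^2=(\mu_2+o(1))n,$$

where the $o(1)$ term tends to zero slowly enough. Regularity depends only on $(w,y)$.

Irregular bags have negligible probability. For the first condition, use $\mathbb P(w_i\ge k)\le\alpha^k/k!$ in the bootstrap case. For the next two, use Bernstein's inequality. For the last, apply (F2) to $\min(w_i,L)^2y_i^2$. Bernstein's inequality also gives $\max_j|\sum_iw_ix_{ij}|\le CL\sqrt n$ outside a negligible set.

Let $u$ be the unit vector proportional to $(w_i(y_i-\bar y_w))_i$, and put $T_j=\langle u,x_{(j)}\rangle$. The first step maximizes $|T_j|$. In a regular bag, $\bar y_w=O(L/\sqrt n)$ and

$$\|u\|_\infty\le CLn^{1/7-1/2}=o(L^{-1/2}).$$

Outside a negligible set, uniformly in $j$,

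$$T_j=(1+o(1))T_j'+o(1),\qquad T_j'=(\mu_2n)^{-1/2}\sum_iw_iy_ix_{ij}.$$

Under $\mathbb P^*$, the variable $T_j'$ is a sum of independent terms of size $o(L^{-1/2})$, one for each observation or draw. Its mean is $(1+o(1))\sqrt\gamma\,z_j\sqrt{2L}$. Its variance is bounded, and tends to $(1-\gamma)\kappa_j$ when $z_j$ is bounded. By (F1), for $t>0$ and uniformly over bounded $z_j$,

$$\mathbb P^*(|T_j|\ge t\sqrt{2L})=p^{-(t-\sqrt\gamma|z_j|)_+^2/((1-\gamma)\kappa_j)+o(1)}. \tag{4}$$

If $r_j=\infty$, this probability tends to one by Chebyshev's inequality.

*Upper bounds.* Given only $y$ and a regular bag, the null columns are i.i.d. By (F1), the event $\max_{\mathcal N}|T_j|<(1-\epsilon)\sqrt{2L}$ has probability at most $\exp(-p^\epsilon/2)$. So, outside a negligible set, any $j$ that matches or beats all null variables has $|T_j|\ge(1-\epsilon)\sqrt{2L}$. Apply (4) and let $\epsilon\to0$, noting that $(1-\sqrt\gamma)^2/(1-\gamma)=a(\gamma)$.

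*Lower bounds.* For $j\in\mathcal S$, let $\mathcal B_j$ be the set of regular bags with $|T_j|\ge(1+\epsilon)\sqrt{2L}$. This set is determined by $(y,x_{(j)})$. For each bag in it, (F1) and a union bound show that some null variable reaches this level with probability $o(1)$, uniformly. Fubini's theorem and Markov's inequality give $\pi_j^\circ\ge\frac12\mathbb P^*(\mathcal B_j)$ with high probability. Now apply (4).

For the null variables, let $j$ be the first one with $|z_j|\ge1-\epsilon$. It exists with high probability. Given $y$, $j$ and $x_{(j)}$, the other null columns are independent, and each has density at most $2$ with respect to $\nu^n$. The same argument therefore applies. Let $\epsilon\to0$. ∎

### Proof of Theorem 4.1

*Step 1: removing one column.* Fix $\epsilon\in(0,1)$. Condition on $b$, $y$, and the columns of an ordered list of fewer than $q$ variables. These determine the next score. If it is nonzero and spread, rescale it so that $\max_V\|v\|_2=1$, and choose a unit vector in $V$.

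By (F1) applied to this vector, each null variable outside the list has score at least $(1-\epsilon)\sqrt{2L}$ with probability at least $p^{-1+\epsilon}$. The probability that none does is at most $\exp(-p^\epsilon/2)$. There are at most $qp^q$ lists. Hence, outside a negligible set, every step with a nonzero spread score has a winning score of at least $(1-\epsilon)\sqrt{2L}$.

In the norm whose unit ball is $V$, the set $V$ has an $\epsilon$-net of size at most $(3/\epsilon)^D$. The maximum of $\langle v,x\rangle$ over this net is at least $(1-\epsilon)M(x)$.

If $j$ is picked at step $t$, then the run with column $j$ deleted has the same first $t$ scores. Let $u_{j,h}(b)$ list the net points of the nonzero spread scores in the run without $j$. Pad the list with zero vectors to a constant length. A step with zero score makes a uniformly random pick. Thus, with high probability, every candidate $j$ satisfies

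$$\pi_j\le\frac Cp+\sum_h\mathbb P^*\big(\langle u_{j,h},x_{(j)}\rangle\ge\tau\sqrt{2L}\big),\qquad\tau=(1-\epsilon)^2. \tag{5}$$

Each $u_{j,h}$ is a function of $b$, $y$ and the columns other than $j$. It is supported on $I$, with $\|u_{j,h}\|_2\le1$ and $\|u_{j,h}\|_\infty=o(L^{-1/2})$.

*Step 2: overlap of two bags.* Fix a null $j$ and an index $h$, and condition on all data except $x=x_{(j)}$. Let $u,u'$ be the values of $u_{j,h}$ in independent bags with supports $I,I'$. Then

$$\langle u,u'\rangle\le\|u1_{I'}\|_2\,\|u'1_I\|_2.$$

Since $\sum_iu_i^4=o(1/L)$, (F2) shows that $\|u1_{I'}\|_2^2>\rho+\epsilon$ has negligible probability. By symmetry,

$$\mathbb P^*(\langle u,u'\rangle>\rho+\epsilon)\ \text{ is negligible.} \tag{6}$$

*Step 3: a moment bound.* Let $k=1+\rho^{-1/2}>2$. Fix $\lambda>0$, and put

$$v=\lambda\sqrt{2L}\,u,\qquad Z_t=\mathbb E^*e^{t\langle v,x\rangle},\qquad\Psi(t)=\mathbb E_xZ_t^k,\qquad0\le t\le1.$$

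Uniformly over bags, $\|v\|_\infty\le\epsilon'$ for some $\epsilon'\to0$. Write $[f]=Z_t^{-1}\mathbb E^*(fe^{t\langle v,x\rangle})$, and set $G_i=Z_t^k[v_i]$ and $H_i=Z_t^k[v_i^2]$. Then $\Psi'=k\sum_i\mathbb E_x(x_iG_i)$. Differentiation in $x_i$ gives

$$\partial_iG_i=tZ_t^k\big([v_i^2]+(k-1)[v_i]^2\big),$$

$$\partial_i^2G_i=t^2Z_t^k\big([v_i^3]+3(k-1)[v_i][v_i^2]+(k-1)(k-2)[v_i]^3\big).$$

In particular, $|\partial_i^2G_i|\le k^2\epsilon'H_i$.

Changing $x_i$ by $z$ changes $H_i$ by a factor between $e^{-k\epsilon'|z|}$ and $e^{k\epsilon'|z|}$. Expand $G_i$ and $\partial_iG_i$ about $x_i=0$. Since $\nu$ has mean zero, variance one and an exponential moment, we obtain

$$|\mathbb E_x(x_iG_i)-\mathbb E_x\partial_iG_i|\le C\epsilon'\,\mathbb E_xH_i.$$

As $\sum_iH_i\le2\lambda^2LZ_t^k$, it follows that

$$\Psi'(t)=kt\,\mathbb E_x\Big\{Z_t^k\Big(\big[\|v\|_2^2\big]+(k-1)\big\|[v]\big\|_2^2\Big)\Big\}+o(L)\Psi(t).$$

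Writing $v'$ for the vector from an independent bag, we have

$$Z_t^k\big\|[v]\big\|_2^2=Z_t^{k-2}\,\mathbb E^*\big(\langle v,v'\rangle e^{t\langle v+v',x\rangle}\big).$$

For any fixed pair of bags, the Hölder and Jensen inequalities give

$$\mathbb E_x\big(Z_t^{k-2}e^{t\langle v+v',x\rangle}\big)\le\sup_b\mathbb E_xe^{kt\langle v(b),x\rangle}\le p^{C}.$$

The exceptional pairs in (6) therefore contribute $o(1)$. Also $\Psi\ge1$ by Jensen's inequality. With $\sigma=1+(k-1)(\rho+\epsilon)$, we conclude that

$$\Psi'(t)\le\big(2k\lambda^2\sigma Lt+o(L)\big)\Psi(t),\qquad\text{so}\qquad\Psi(1)\le p^{k\lambda^2\sigma+o(1)}.$$

*Step 4: the maximum.* The term $F=\mathbb P^*(\langle u,x\rangle\ge\tau\sqrt{2L})$ in (5) is at most $p^{-2\lambda\tau}Z_1$. Taking $\lambda=\tau/\sigma$ gives $\mathbb EF^k\le p^{-k\tau^2/\sigma+o(1)}$. As $\epsilon\to0$,

$$k\tau^2/\sigma\to\rho^{-1/2}=1+k\,a(\rho).$$

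Given $\delta>0$, choose $\epsilon$ small. Markov's inequality then gives $\mathbb P(F>p^{-a(\rho)+\delta})=o(1/p)$. A union bound over $j$ and $h$ proves the upper bound.

If the candidate set is $\mathcal N$, then $\pi_j\ge\pi_j^\circ$. Proposition A.1 with $\gamma=\rho$ gives the matching lower bound. ∎

### Proof of Proposition A.2

The proof of (5) used only Assumptions 1 and 4, and it allows $w\equiv1$. Condition on $y$, the columns other than $j$, and the values $|x_{ij}|$. The signs of the $x_{ij}$ are then independent and uniform. By Chebyshev's inequality, each term of the sum in (5) has conditional expectation at most $\max_ix_{ij}^2/(2\tau^2L)$. This tends to zero in probability. ∎

### Proof of Theorem 4.2

Given the data and the candidate set, the number $N_j$ of votes for $j$ is Binomial$(B,\pi_j)$. By Chernoff's bound, with high probability,

$$\tfrac12B\pi_j-CL\le N_j\le2B\pi_j+CL \tag{7}$$

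for all $j$ in each of the first $s+1$ rounds.

Put $a=a(\gamma)$ in part (a), and $a=a(\rho)$ in part (b). By Proposition A.1 or Theorem 4.1 respectively, every null variable receives at most $p^{(\beta-a)_++o(1)}$ votes.

Suppose that $e_j<\min(a,\beta)$, that $j$ is still a candidate, and that no null variable has been admitted. In every bag where $j$ beats all null variables at the first step, the first pick is relevant. Some relevant candidate therefore has share at least $\pi_j^\circ/s$. It receives at least $p^{\beta-e_j-o(1)}$ votes, so the round admits a relevant variable. This continues until $j$ is admitted.

For the converse, let $q=1$. Then $\pi_j\le p^{-e_j+o(1)}$ until the first null variable is admitted. If $e_j>\beta$, then with high probability $j$ receives no votes in these rounds.

Suppose instead that $a(\gamma)<e_j\le\beta$. Let $j'$ be the null variable maximizing $\pi^\circ_{j'}$. In every bag where $j'$ beats the other null variables, the pick lies in $\mathcal S\cup\{j'\}$. Some candidate therefore has share at least $p^{-a(\gamma)-o(1)}/(s+1)$. By (7), it receives more votes than $j$. ∎

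### Proof of Theorem 4.3

Put $m=n\rho=cL$ and $h(\lambda)=\lambda\Lambda'(\lambda)-\Lambda(\lambda)$. Taking $C_0$ large makes $\rho\le c/C_0$ as small as we wish.

*Step 1: the null variables.* We show that, for large $c$ and any $\delta>0$, a sufficiently large $C_0$ gives

$$\max_{j\in\mathcal N}\pi_j\le p^{-1+\delta}\quad\text{with high probability.} \tag{8}$$

Fix a small $\epsilon>0$. For each null $j$ we construct functions $\ell_b(x)\ge0$ that are determined by $b$ and the data other than $x_{(j)}$, and that depend on $x$ only through $x_I$. They will satisfy

$$\mathbb E_x[\ell_b(x)\mid x_T]\le C_1^{|T|}\quad\text{for every set }T\text{ of rows}, \tag{9}$$

and, with high probability for all null $j$,

$$\pi_j\le C/p+p^{-1+3\epsilon}\,\mathbb E^*\ell_b(x_{(j)}). \tag{10}$$

These two properties imply (8). Take an integer $k$ and $k$ independent bags, and let $T$ be the set of rows lying in at least two of them. Given $x_T$, the $k$ values $\ell_b(x)$ are independent. Rows belong to $T$ independently, each with probability at most $k^2\rho^2$. For small $\rho$ this gives

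$$\mathbb E_x\big(\mathbb E^*\ell_b(x)\big)^k\le\mathbb E^*C_1^{k|T|}\le\exp(k^2C_1^k\rho\,cL)\le p^{1/2}.$$

Thus, with high probability, $\mathbb E^*\ell_b(x_{(j)})\le p^{2/k}$ for all null $j$. Choose $\epsilon$ and $k$ with $3\epsilon+2/k<\delta$.

*Construction for finitely supported $\nu$.* Fix $y$, the weights and the seed. For an ordered list $\mathbf j=(j_1,\dots,j_q)$, define a set $A_{\mathbf j}$ of pairs $(x,U)$, each consisting of a column and its labels. A pair belongs to $A_{\mathbf j}$ if, for some $t$, it beats $j_t$ under the score trained on $j_1,\dots,j_{t-1}$. This set is determined by the variables in $\mathbf j$.

Call $\mathbf j$ bad if a fresh pair lies in $A_{\mathbf j}$ with probability above $L^2/p$, but at most one null variable outside $\mathbf j$ lies in it. The probability that some list is bad is at most $p^{q+1}(1-L^2/p)^{p/2}$, which is negligible.

Let $\mathbf j$ be the output of the run without $j$. No null variable outside $\mathbf j\cup\{j\}$ lies in $A_{\mathbf j}$. Moreover, $j$ is picked in the full run only if its pair lies in $A_{\mathbf j}$. If $A_{\mathbf j}$ has probability at most $L^2/p$, define

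$$\ell_b(x)=\frac p{L^2}\,\mathbb P_U\big((x,U)\in A_{\mathbf j}\big).$$

Otherwise put $\ell_b=0$. Then (10) holds. Since $\mathbb E_x\ell_b\le1$, (9) holds with $C_1$ equal to the reciprocal of the smallest atom of $\nu$.

*Construction for $q=1$.* By (3), every $v\in V$ has the form $v_i=(\zeta_0+\zeta_1y_i)1_{i\in I}$. Call a bag good if $|I|\le2m$ and $\|v\|_2^2\ge c_1m$ for all unit vectors $\zeta\in\mathbb R^2$. The second moment matrix of $(1,Y)$ is positive definite. For a suitable $c_1>0$, Bernstein's inequality shows that a bag fails to be good with probability at most $Ce^{-c_2m}$. This is at most $p^{-2}$ for large $c$. With high probability such bags have $\mathbb P^*$-probability at most $1/p$, and we put $\ell_b=0$ on them.

In a good bag, take $\lceil m\rceil$ equally spaced unit vectors $\zeta$. For each corresponding $v$, choose $\theta_v>0$ with $\sum_ih(\theta_vv_i)=(1-\epsilon)L$. Since $h(\lambda)\ge\lambda^2/4$ near zero, for large $c$ there is a solution with $\theta_v\le2/\sqrt{c_1c}\le1$. Put

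$$\ell_v(x)=\exp\Big(\theta_v\langle v,x\rangle-\sum_i\Lambda(\theta_vv_i)\Big).$$

Let $\ell_b$ be the average of these functions. Each is a product of bounded factors of mean one, so (9) holds.

Under the law $\ell_v\,d\nu^n$, the variable $\log\ell_v$ has mean $(1-\epsilon)L$ and variance $O(L)$. It therefore lies between $(1-2\epsilon)L$ and $(1-\epsilon/2)L$ with probability at least $1/2$. Changing back to $\nu^n$ gives

$$\mathbb P(\ell_v\ge p^{1-2\epsilon})\ge\tfrac12p^{-1+\epsilon/2}.$$

Outside a negligible set, for every grid vector $v$ some null column reaches this level.

Suppose that $j$ wins and the score is not identically zero. Choose a nonzero $v\in V$ attaining $M_1(x_{(j)})$. Then $\langle v,x_{(j)}\rangle\ge\langle v,x_{(j')}\rangle$ for every null $j'$. Normalize its $\zeta$ and move it to the nearest grid point. The move changes each inner product by $O(1)$. Hence

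$$\ell_b(x_{(j)})\ge e^{-O(1)}p^{1-2\epsilon}/\lceil m\rceil\ge p^{1-3\epsilon}.$$

Zero scores contribute $O(1/p)$ to the share. This proves (10), and hence (8).

*Step 2: a change of measure.* Fix $j\in\mathcal S$. Let $\phi=\phi(X_j,Y)$ have mean one and be bounded away from $0$ and $\infty$. Let $R$ be a nonzero multiple of $Y-\eta_0$, where $\eta_0$ lies in the closure of the output range. Put $t=|\mathbb E\phi RX_j|$. Suppose that for some $\theta_+,\theta_->0$,

$$\mathbb E\phi\log\phi<\frac1c<\min_\pm\big\{\theta_\pm t-\mathbb E\phi\,\Lambda(\pm\theta_\pm R)\big\}. \tag{11}$$

Choose $\delta>0$ with $c\,\mathbb E\phi\log\phi\le1-3\delta$. We claim that, for small $\rho$,

$$\pi_j^\circ\ge p^{-1+2\delta}\quad\text{with high probability.} \tag{12}$$

Keep the law of the data, but include row $i$ with probability $\rho\phi(x_{ij},y_i)$, independently. Call the resulting joint law $\mathbb Q$. Under $\mathbb Q$, Chebyshev's inequality gives

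$$\frac1m\sum_{i\in I}g(x_{ij},y_i)\to\mathbb E\phi g$$

in probability for each bounded $g$. The log likelihood ratio of the new bag law to the old one is a sum of i.i.d. terms. The sum has mean $m(\mathbb E\phi\log\phi+O(\rho))$ and variance $O(m)$.

Choose $t'<t$ for which the right inequality in (11) still holds. Under $\mathbb Q$, the null columns are independent of $I$ and $y$. By Chernoff's bound and a union bound, with $\mathbb Q$-probability tending to one all null $j'$ satisfy $|\sum_IR_ix_{ij'}|\le mt'$. In addition, $|\sum_IR_ix_{ij}|=m(t+o(1))$ and $|I|\le2m$, and the likelihood ratio is at most $p^{1-5\delta/2}$ for small $\rho$.

The covariates are bounded. On this event, $j$ therefore beats all null variables for every intercept in a fixed open interval $J$ of the output range close to $\eta_0$. For data in a set of probability tending to one, the event has conditional $\mathbb Q$-probability at least $1/2$. Assumption 5 then gives $\pi_j^\circ\ge\frac12c_Jp^{-1+5\delta/2}$, which proves (12).

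*Step 3: every visible variable satisfies (11) for all large $c$.* The Legendre transform $\Lambda^*$ is analytic near zero. After changing the signs of all covariates if necessary, we may therefore assume that $\Lambda^*(t)\le\Lambda^*(-t)$ for all small $t>0$.

*Case 1: $\operatorname{Cov}(X_j,Y)\ne0$.* Take $\phi=1$, $R=\tilde Y$, and small fixed $\theta_\pm$. The left side of (11) is zero and the right side is a positive constant.

*Case 2: zero covariance and $\kappa=\kappa_j>1$.* Take $R=\tilde Y$, $\phi=1+\lambda RX_j$ and $\theta_\pm=\lambda\kappa$, so that $t=\lambda\kappa$. The two outer expressions in (11) are

$$\kappa\lambda^2/2+O(\lambda^3)\qquad\text{and}\qquad\kappa^2\lambda^2/2+O(\lambda^3).$$

Choose $\lambda^2=2/(c\kappa^{3/2})$.

*Case 3: regression with $\mathbb E[Y\mid X_j]$ nonconstant.* Take $\phi=e^{\lambda X_j-\Lambda(\lambda)}$, and put

$$\Gamma(\lambda)=\frac{d}{d\lambda}\mathbb E\phi Y=\mathbb E\big[\phi X_j(Y-\mathbb E\phi Y)\big].$$

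This function is analytic. If it vanished identically, then $\mathbb E(Y-\mathbb EY)e^{\lambda X_j}$ would vanish for all $\lambda$. Uniqueness of Laplace transforms would then make $\mathbb E[Y\mid X_j]$ constant. Hence $\Gamma(\lambda)\ne0$ for all small $\lambda>0$.

Choose $\lambda>0$ with $\mathbb E\phi\log\phi=h(\lambda)=1/c$, and put $t_0=\Lambda'(\lambda)$. Choose $\theta_\pm>0$ such that

$$\theta_\pm t_0-\Lambda(\pm\theta_\pm)=\Lambda^*(\pm t_0)\ge1/c.$$

Let $R=1+\zeta(Y-\mathbb E\phi Y)$, where $\zeta\Gamma(\lambda)>0$. Then $t=t_0+\zeta\Gamma(\lambda)$, while

$$\mathbb E\phi\,\Lambda(\pm\theta_\pm R)=\Lambda(\pm\theta_\pm)+O(\zeta^2).$$

For small $|\zeta|$, the right inequality in (11) is strict. Now keep $R$ and $\theta_\pm$ fixed and decrease $\lambda$ slightly. By continuity, both inequalities are then strict.

*Case 4: classification with zero covariance and $\mathbb E[Y\mid X_j]$ nonconstant.* Let $\Lambda_l$ be the cumulant generating function of $X_j$ given $Y=l$. The analytic functions $\Lambda_0$ and $\Lambda_1$ are distinct, and $e^\Lambda$ is a proper convex combination of $e^{\Lambda_0}$ and $e^{\Lambda_1}$. So for one label $l$ we have $\Lambda_l(\lambda)>\Lambda(\lambda)$ for all small $\lambda>0$.

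Put $t_1=\Lambda_l'(\lambda)$. It is positive and tends to zero with $\lambda$. For small $\lambda>0$,

$$h_l(\lambda):=\lambda t_1-\Lambda_l(\lambda)<\lambda t_1-\Lambda(\lambda)\le\min_\pm\Lambda^*(\pm t_1).$$

Take $R=1_{\{Y=l\}}$, which corresponds to $\eta_0=1-l$. Let $\phi=e^{\lambda X_j-\Lambda_l(\lambda)}$ on $\{Y=l\}$, and $\phi=1$ elsewhere. With optimal $\theta_\pm$, condition (11) reads

$$h_l(\lambda)<\frac1{c\,\mathbb P(Y=l)}<\min_\pm\Lambda^*(\pm t_1).$$

Choose $\lambda$ to give equality on the left, and then decrease it slightly.

*Step 4: the vote.* Take $c$ large enough for Steps 1 and 3. Choose one $\delta$ for which Step 2 applies to all visible variables, and then take $C_0$ large enough for (8) and (12).

As long as a visible variable remains a candidate, some relevant candidate has share at least $p^{-1+2\delta}/s$. Every null variable has share at most $p^{-1+\delta}$. Since $B\ge p^{1-\delta}$, (7) shows that the round admits a relevant variable. Thus no null variable is admitted before all the visible ones. ∎
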